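# Monotone Learners Need the Order of Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner in the limit is *monotone* if it never withdraws an element of the target language from its conjectures. Doskoč and Kötzing showed that such learners, even behaviourally correct ones, lose power when denied the order of their data. Their proof arranges the data adversarially. We ask what remains of this separation when the data are independent random draws, so that their order says nothing about the target.

We determine exactly how far it extends. Learners which see only the histogram of the sample and are almost surely monotone are no stronger than partially set-driven monotone learners on texts. They can fail even under a fixed, known sampling rule. If monotonicity may fail with probability $\delta$, for any $0<\delta<1$, they have exactly the power of full-information monotone learners. This has a sharp price: a task which an order-aware learner solves with one datum takes $\Theta(\delta^{-4})$ data without the order.

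## 1 Introduction

In the model of Gold (1967), a computable learner reads a *text*, that is, a listing of a computably enumerable language $L$, and conjectures a language after each datum. It is *explanatory* ($\mathbf{Ex}$) if it settles on one index for $L$, and *behaviourally correct* ($\mathbf{Bc}$) if almost all of its conjectures describe $L$. A *Gold-style* learner ($\mathbf G$) sees the whole sequence of past data. A *partially set-driven* learner ($\mathbf{Psd}$) sees only its content and length. For unrestricted explanatory learning, the two are equally powerful (Schäfer-Richter, 1984; Fulk, 1990).

This changes for *monotone* learners ($\mathbf{Mon}$), which must keep every element of $L$ they have once conjectured (Jantke, 1991; Wiehagen, 1991). Lange and Zeugmann (1996) found that order matters to them when learning indexed families with restricted hypothesis spaces. The closest result to ours is due to Doskoč and Kötzing (2020, Thm. 7), who allow arbitrary hypotheses and semantic convergence and prove
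$$[\mathbf{TxtGMonEx}]\setminus[\mathbf{TxtPsdMonBc}]\neq\emptyset .$$

Their argument defeats the order-free learner on one carefully arranged text. A natural test of its reach is to draw the data independently from a distribution on $L$. Given the histogram of such a sample, all arrangements are equally likely, whatever the target. One might therefore expect a *multiset-driven* learner ($\mathbf{Ms}$), which sees the histogram, to lose nothing.

Identification from random examples was studied by Angluin (1988), and more recently by Kalavasis et al. (2025) and Høgsgaard and Pabbaraju (2026), without a monotonicity requirement. Meyer (1997) studies monotone learners which toss coins but read arbitrary texts. We know of no earlier treatment of the order dependence of monotone identification from random data.

We require convergence with probability one, and monotonicity of the entire run with probability at least $1-\delta$. Figure 1 shows the resulting map.

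| The learner sees | $\delta=0$ | $0<\delta<1$ |
|---|---|---|
| the sequence ($\mathbf G$) | $[\mathbf{TxtGMon}I]$ | $[\mathbf{TxtGMon}I]$ |
| the histogram ($\mathbf{Ms}$) | $[\mathbf{TxtPsdMon}I]$ | $[\mathbf{TxtGMon}I]$ |
| content and length ($\mathbf{Psd}$) | $[\mathbf{TxtPsdMon}I]$ | $[\mathbf{TxtPsdMon}I]$ |

*Figure 1: The exact power of monotone learners on random data, for $I\in\{\mathbf{Ex},\mathbf{Bc}\}$. The two levels are distinct.*

Section 3 opens with a class on which almost surely monotone order-free learners fail badly. Although the sampling rule is known, they are almost surely wrong at all but finitely many times (Theorem 2). Section 3.1 identifies the lower level of the map and Section 3.2 the upper one. The main tool for the latter is a test for the bias of a coin which cannot remember its past verdicts and still rarely withdraws one. In Section 3.3 we prove that this test is optimal up to a constant factor, which gives the bound $\Theta(\delta^{-4})$ (Theorem 10). Section 4 lists remaining questions.

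## 2 Language Learning in the Limit from Random Data

We name learning criteria as Doskoč and Kötzing (2020) do, and extend their notation to random data.

### 2.1 Preliminaries

Let $(\varphi_e)_{e\in\mathbb N}$ be an acceptable numbering of the partial computable functions, and let $W_e=\mathrm{dom}(\varphi_e)$. For $S\subseteq\mathbb N$, put $S_\#=S\cup\{\#\}$, where $\#$ is a pause. The *content* of a sequence is the set of numbers in it. A text for $L$ is an infinite sequence $T$ with content $L$, and $T[t]$ is its prefix of length $t$.

A *learner*, or $\mathbf G$-learner, is a partial computable function $h$ on finite sequences. It is an $\mathbf{Ms}$-learner if it is invariant under permuting its input, and a $\mathbf{Psd}$-learner if it depends only on the content and length of its input. For a target $L$ and a sequence $T$ on whose prefixes $h$ is defined, consider the following conditions.

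- $\mathbf{Ex}$: there is $e$ with $W_e=L$ and $h(T[t])=e$ for almost all $t$.
- $\mathbf{Bc}$: $W_{h(T[t])}=L$ for almost all $t$.
- $\mathbf{Mon}$: $W_{h(T[s])}\cap L\subseteq W_{h(T[t])}$ whenever $s\le t$.

We call $W_e\cap L$ the *trace* of $e$, so $\mathbf{Mon}$ says that traces never shrink. Throughout, $I\in\{\mathbf{Ex},\mathbf{Bc}\}$ and $\beta\in\{\mathbf G,\mathbf{Ms},\mathbf{Psd}\}$. A class $\mathcal L$ lies in $[\mathbf{Txt}\beta\mathbf{Mon}I]$ if some $\beta$-learner satisfies $\mathbf{Mon}$ and $I$ on all texts for all $L\in\mathcal L$.

A *source* for $L$ is a probability distribution on $L_\#$ giving positive mass to every element of $L$. Under $\Pr_\mu$, the entries of $T$ are drawn independently from $\mu$. For $0\le\delta<1$, a class $\mathcal L$ lies in $[\mathbf{Iid}\beta\mathbf{Mon}_\delta I]$ if some $\beta$-learner, for every $L\in\mathcal L$ and every source for $L$,

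- is almost surely defined on all prefixes and satisfies $I$, and
- satisfies $\mathbf{Mon}$ with probability at least $1-\delta$.

Such a learner is defined on all of $L_\#^*$. A source almost surely produces a text, so
$$[\mathbf{Txt}\beta\mathbf{Mon}I]\subseteq[\mathbf{Iid}\beta\mathbf{Mon}_0 I]\subseteq[\mathbf{Iid}\beta\mathbf{Mon}_\delta I].\tag{1}$$

We write $\|\mu-\nu\|$ for total variation distance. If an event $A$ depends only on $T[t]$, then
$$|\Pr\nolimits_\mu(A)-\Pr\nolimits_\nu(A)|\le t\,\|\mu-\nu\|.\tag{2}$$
A distribution is *simple* if it has finite support and rational values. Both the simple distributions and the sources for $L$ are dense among the distributions on $L_\#$.

### 2.2 Locking on Texts and on Sources

Suppose that $h$ satisfies $\mathbf{Ex}$ on all texts for $L$. A sequence $\tau\in L_\#^*$ is *locking* if $h(\tau\rho)=h(\tau)$ for all $\rho\in L_\#^*$. In that case $W_{h(\tau)}=L$. Every sequence in $L_\#^*$ extends to a locking sequence (Blum and Blum, 1975).

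The familiar category argument for this fact also works for distributions. A *lock* of a learner $g$ on $L$ is a tuple $(E,\nu,r,t_0)$, with $E\subseteq\mathbb N$, a simple distribution $\nu$ on $L_\#$ and a rational $r>0$, such that
$$\Pr\nolimits_\mu\big(g(T[t])\in E\big)\ge 3/4\tag{3}$$
for all $t\ge t_0$ and all distributions $\mu$ on $L_\#$ with $\|\mu-\nu\|<r$.

**Lemma 1.** *Let $g$ satisfy $I$ almost surely on every source for $L$. If $I=\mathbf{Bc}$, then $g$ has a lock in which $E$ is the set of indices for $L$. If $I=\mathbf{Ex}$, then $g$ has a lock with $E=\{e\}$ for some $e$, and every such lock satisfies $W_e=L$.*

**Proof.** The distributions on $L_\#$ form a complete metric space. The sources are comeagre in it, being the intersection of the dense open sets $\{\mu:\mu(x)>0\}$ for $x\in L$.

For fixed $E$ and $t_0$, the set of $\mu$ satisfying (3) for all $t\ge t_0$ is closed by (2). For $\mathbf{Bc}$, let $E$ be the set of indices for $L$. For $\mathbf{Ex}$, let $E$ range over singletons. The resulting countably many closed sets cover the sources. By Baire's theorem one of them contains a ball, which yields a lock.

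The ball of any lock with $E=\{e\}$ contains a source. On that source, $g$ outputs $e$ infinitely often with probability at least $3/4$. If $I=\mathbf{Ex}$, this forces $W_e=L$. ∎

## 3 Studying Order-Free Monotone Learners

We begin with an example in which the learner even knows how the data are sampled. Let $\gamma(x)=2^{-x-1}$. The source $\gamma_L$ draws $x$ from $\gamma$ and replaces it by $\#$ if $x\notin L$.

Following Doskoč and Kötzing (2020), we make the learner overgeneralize on each of infinitely many disjoint blocks. For each block we add a key element, which must be seen before the overgeneralization may be withdrawn. The keys are so rare that some key is always overdue.

**Theorem 2.** *There is $\mathcal L\in[\mathbf{TxtGMonEx}]$ with the following property. Let $g$ be an $\mathbf{Ms}$-learner which is almost surely defined and monotone on $\gamma_L$ for every $L\in\mathcal L$. Then, for some $L\in\mathcal L$, almost surely only finitely many conjectures of $g$ on $\gamma_L$ are correct.*

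**Proof.** Computably partition $\mathbb N\setminus\{0\}$ into infinite sets $B_{e,j}$, $Y_{e,j}$ and singletons $\{z_{e,j}\}$. Fix $e$ and drop it from the notation. For $j=0,1,\dots$, search for
$$\sigma_j\in(B_j)_\#^*\quad\text{and}\quad x_j\in\big(B_j\cap W_{\varphi_e(\sigma_j)}\big)\setminus\mathrm{content}(\sigma_j).$$
As the searches succeed, compute $t_0<t_1<\cdots$ such that, with probability at least $1-2^{-j}$, each element of $\mathrm{content}(\sigma_j)\cup\{0\}$ occurs at least $|\sigma_j|$ times in $t_j$ draws from $\gamma$. Once $t_{j+1}$ is known, compute $y_j\in Y_j$ with $t_{j+1}\gamma(y_j)\le2^{-j}$. Put
$$A=\bigcup_j\big(\mathrm{content}(\sigma_j)\cup\{y_j\}\big),\qquad M_j=(A\setminus Y_j)\cup B_j\cup\{z_j\}.$$
Indices for these sets are computable from $e$ and $j$. The class $\mathcal L_e$ contains all $B_j$. If all searches succeed, it also contains $A$ and all $M_j$. Let $\mathcal L=\bigcup_e\mathcal L_e$.

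A Gold-style learner conjectures $\emptyset$ until the first number reveals $e$. Afterwards it conjectures $M_i$ if it has seen $z_i$. Otherwise, if the first number lay in $B_j$ and no element of $Y_j$ has appeared, it conjectures $B_j$. In all other cases it conjectures $A$.

This learner $\mathbf{Ex}$-learns $\mathcal L$. The only change from a nonempty conjecture to an incorrect one is from $B_j$ to $A$ on a text for some $M_i$. Then $y_j\in M_i$, so $i\ne j$ and $B_j\cap M_i\subseteq A$. Thus the learner is monotone.

Now let $g=\varphi_e$ be as in the statement.

*Case 1: The search for some $j$ does not terminate.* As $B_j$ is infinite, $g$ never conjectures $B_j$ on data from $B_j$.

*Case 2: All searches succeed.* Draw $T$ from $\gamma_A$, noting that each draw of $0$ gives a pause. By the Borel–Cantelli lemma, almost surely the following holds for almost all $j$ and all $t\in[t_j,t_{j+1}]$: the sequence $T[t]$ avoids $y_j$ and is a permutation of an extension $\sigma_j\rho$ of $\sigma_j$. This extension has positive probability under $\gamma_{M_j}$. Since $x_j\in M_j$, monotonicity gives
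$$x_j\in W_{g(\sigma_j\rho)}=W_{g(T[t])}.$$
As $x_j\notin A$, all these conjectures are wrong. ∎

### 3.1 Almost Surely Monotone Learning

The example reflects a general collapse. Neither randomness nor frequencies help an order-free learner which must be almost surely monotone. Without frequencies, even a large probability of failure does not help.

In both cases, traces grow between samples of very different sizes. We take a union of conjectures on small samples and remove its errors by intersecting with conjectures on large ones.

**Theorem 3.** *For $0\le\delta<1$,*
$$[\mathbf{IidMsMon}_0I]=[\mathbf{IidPsdMon}_\delta I]=[\mathbf{TxtPsdMon}I].$$

**Proof.** By (1), the last collection is contained in the other two. Conversely, let $g$ learn $\mathcal L$ under one of the first two criteria. Fix a rational $0<\epsilon\le(1-\delta)/5$.

For finite $D$, let $U_D$ be the uniform distribution on $D_\#$. For $|D|\le t$ and a distribution $\nu$ on $D_\#$, put
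$$\nu^{D,t}=\Big(1-\frac{\epsilon}{t+1}\Big)\nu+\frac{\epsilon}{t+1}U_D .$$
Each symbol of $D_\#$ has mass at least $\epsilon/(t+1)^2$. By Hoeffding's inequality, there is a computable $\ell(t)\ge t$, independent of $D$ and $\nu$, such that $\ell(t)$ draws from $\nu^{D,t}$ lie with probability at least $1-\epsilon$ in
$$Q(D,t)=\{\tau\in D_\#^{\ell(t)}:\text{each symbol of }D_\#\text{ occurs at least }t\text{ times in }\tau\}.$$
Call a nonempty sequence $\sigma$ with content $C$ *ripe* if $|\sigma|$ draws from $U_C$ have content $C$ with probability at least $1-\epsilon$. Let $R(D,t)$ be the set of ripe sequences in $D_\#^{\le t}$. Fix $L\in\mathcal L$.

*Claim 1. If $D\subseteq L$, $|D|\le t$, $\sigma\in R(D,t)$ and $\tau\in Q(D,t)$, then $W_{g(\sigma)}\cap L\subseteq W_{g(\tau)}$.*

Under the first criterion, a permutation of $\tau$ extends $\sigma$ and has positive probability under some source for $L$. The claim follows.

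Under the second, let $C=\mathrm{content}(\sigma)$ and draw $T$ from $(U_C)^{D,t}$. By (2), with probability at least $1-3\epsilon$ the sequences $T[|\sigma|]$ and $T[\ell(t)]$ have contents $C$ and $D$. Under a sufficiently close source for $L$, this probability is at least $1-4\epsilon>\delta$. Hence some monotone run outputs $g(\sigma)$ at time $|\sigma|$ and $g(\tau)$ at time $\ell(t)$, as required.

*Claim 2. Let $(E,\nu,r,t_0)$ be a lock of $g$ on $L$. On any text for $L$, for almost all $t$, with $D$ the current content, both $g(R(D,t))$ and $g(Q(D,t))$ meet $E$.*

All sufficiently long sequences over the support of $\nu$ are ripe. By (3), one of them is mapped into $E$, and it eventually belongs to $R(D,t)$. Moreover, for large $t$, the distribution $\nu^{D,t}$ is defined and lies in the ball of the lock, and $\ell(t)\ge t_0$. A sample of length $\ell(t)$ then lies in $Q(D,t)$ and is mapped into $E$ with probability at least $3/4-\epsilon>0$. This proves the claim.

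Now define
$$H(D,t)=\bigcup_{\sigma\in R(D,t)}W_{g(\sigma)}\ \cap\bigcap_{\tau\in Q(D,t)}W_{g(\tau)} .$$
By Claim 1, its trace is that of the union alone, so it never shrinks along a text for $L$.

*Case 1: $I=\mathbf{Bc}$.* By Lemma 1 and Claim 2, eventually both the union and the intersection have $L$ as one of their terms. Hence $H(D,t)=L$, and it suffices to conjecture $H(D,t)$.

*Case 2: $I=\mathbf{Ex}$.* We search for a lock, as Fulk (1990) searches for a locking sequence. Enumerate all tuples $(\{e\},\nu,r,t_0)$ with $\nu$ simple and $r>0$ rational. Call a tuple *plausible* at $(D,t)$ if

- $\nu$ is supported in $D_\#$, and
- (3) holds for all lengths in $[t_0,t]$ and all $\mu$ on $D_\#$ in its ball whose values are multiples of $1/t!$.

This is a finite check. Along a text for $L$, each lock is eventually always plausible. By (2) and density, each other tuple is eventually never plausible. So the first plausible tuple among the first $t$ converges to a lock.

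Conjecture the index $e$ of this tuple if it exists and $e\in g(R(D,t))\cap g(Q(D,t))$. Otherwise conjecture $H(D,t)$. By Claim 1, such an $e$ has the same trace as $H(D,t)$, so this learner is monotone. By Claim 2 and Lemma 1, it converges to an index for $L$. ∎

### 3.2 Probably Monotone Learning

We now allow an $\mathbf{Ms}$-learner a small probability of violating monotonicity. The basic difficulty already arises for one coin.

Under $\Pr_p$, let $S_t$ count the heads in the first $t$ tosses of a coin with bias $p$. A *test* is a function $\psi(t,s)\in\{0,1\}$, defined for $0\le s\le t$. Write $\psi_t=\psi(t,S_t)$. The test *accepts* at time $t$ if $\psi_t=1$, and it *retracts* if $\psi_t=1$ and $\psi_{t+1}=0$ for some $t$.

We want to accept in the limit exactly when $p>\theta$, and to retract rarely for every $p$. Genin and Kelly (2017) characterize statistically verifiable hypotheses, and Genin (2018) studies tests whose *probability* of acceptance nearly never decreases. We need the verdicts along the sample path not to decrease.

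A slowly moving threshold is crossed back and forth. We instead use a staircase whose jumps are about one standard deviation high and whose steps are short. The empirical frequency is then usually passed during a jump. Random thresholds serve a related purpose in replicable learning (Impagliazzo et al., 2022), but our test is deterministic.

**Lemma 4.** *Let $\theta\in(0,1)$ be rational, $c=(1-\theta)/6$ and $\eta=\min(\theta,1-\theta)/3$. For each integer $m\ge1$ there is a test, computable uniformly in $\theta$ and $m$, such that for all $p\in[0,1]$:*

1. *$\psi(t,s)=0$ if $s\le\theta t$, and $\psi(t,s)=1$ if $t\ge m^2$ and $s>(\theta+c)t$;*
2. *almost surely, $\psi_t$ converges to $1$ if $p>\theta$ and to $0$ otherwise;*
3. *the test retracts with probability at most $460/(c\eta^2\sqrt m)$.*

**Proof.** For $k\ge m$, put
$$t_k=\lceil k^4/m^2\rceil,\qquad\theta_k=\theta+cm/k .$$
The test rejects before time $t_m=m^2$. For $t_k\le t<t_{k+1}$, it accepts exactly if $s>\theta_kt$. Item 1 is immediate.

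For $p>\theta$, item 2 follows from the strong law of large numbers. For $p\le\theta$, note that $\theta_k-\theta\ge ct^{-1/4}$ when $t\ge t_k$. Hoeffding's inequality gives $\Pr_p(\psi_t=1)\le\exp(-2c^2\sqrt t)$, and the Borel–Cantelli lemma applies.

For item 3, we use that for real $a$ and $w\ge1$,
$$\sum_{s\in\mathbb Z}\min\Big\{1,\frac{w^2}{(s-a)^2}\Big\}\le1+4w\le5w.\tag{4}$$
The thresholds decrease, so a retraction implies one of the events
$$C_k:\quad \frac{S_t}{t}>\theta_k\ge\frac{S_{t+1}}{t+1}\ \text{ for some }t\in[t_k,t_{k+1}).$$

Fix $k$ and write $N=t_{k+1}$. We have $N-t_k\le15k^3/m^2+1\le16t_k/k$. Condition on $S_N=s$ and put $q=s/N$. Read backwards from $t=N$, the frequencies $S_t/t$ form a martingale starting at $q$. Since $S_{t_k}$ is hypergeometric, the variance of $S_{t_k}/t_k$ is
$$\frac{q(1-q)}{t_k}\cdot\frac{N-t_k}{N-1}\le\frac8{kN}.$$
On $C_k$, this martingale moves at least $|q-\theta_k|$ away from its start. Kolmogorov's maximal inequality yields
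$$\Pr\nolimits_p(C_k\mid S_N=s)\le\min\Big\{1,\frac{w^2}{(s-\theta_kN)^2}\Big\},\qquad w^2=\frac{8N}k\ge1.\tag{5}$$

Let $z_k=\max\{1,|p-\theta_k|\sqrt N\}\le\sqrt N$. By (5), the values $s$ with $|s-\theta_kN|>\eta z_k\sqrt N$ contribute at most $8/(\eta^2z_k^2k)$ to $\Pr_p(C_k)$. For all other $s$ we have $q\in[\eta,1-\eta]$, and Stirling's formula and Pinsker's inequality give
$$\Pr\nolimits_p(S_N=s)\le\frac{\exp(-2N(q-p)^2)}{\sqrt{2\pi Nq(1-q)}}\le\frac1{z_k^2\sqrt{\eta N}} .$$
The last step is clear if $z_k=1$. Otherwise it follows from $|q-p|\ge z_k/(2\sqrt N)$ and $\exp(-z_k^2/2)\le z_k^{-2}$. Using (4) and (5), we get
$$\Pr\nolimits_p(C_k)\le\frac8{\eta^2z_k^2k}+\frac{15}{z_k^2\sqrt{\eta k}}\le\frac{23}{\eta^2\sqrt m}\cdot\frac1{z_k^2}.$$

It remains to sum over $k$. We have $z_k\ge|p-\theta_k|k^2/m$. If $p\le\theta$, this is at least $ck$. If $p>\theta$, put $\kappa=cm/(p-\theta)$. Then
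$$z_k\ge\frac{ck|k-\kappa|}{\kappa}\ge\frac c2\min\{k,|k-\kappa|\}.$$
Since also $z_k\ge1$, applying (4) twice with $w=2/c$ gives $\sum_kz_k^{-2}\le20/c$. This proves item 3. ∎

Running many such tests, we approximate the source from below. Let $\mathcal Z$ consist of the singletons in $\mathbb N_\#$ and their complements.

**Lemma 5.** *For each $\delta>0$ there are rationals $\lambda_t(Z)\geq 0$, computable from $Z\in\mathcal Z$ and the histogram of $T[t]$, such that for every distribution $\mu$ on $\mathbb N_\#$:*

1. *with probability at least $1-\delta$, every $\lambda_t(Z)$ is nondecreasing in $t$;*
2. *almost surely, $\lambda_t(Z)\to\mu(Z)$ for all $Z$, and from some time on $\lambda_t(Z)\le\mu(Z)$ holds for all $Z$ simultaneously.*

**Proof.** We may assume that $\delta$ is rational. Enumerate the pairs $(Z_i,\theta_i)_{i\ge0}$ in $\mathcal Z\times(\mathbb Q\cap(0,1))$. To the number of data in $Z_i$, apply Lemma 4 with threshold $\theta_i$ and retraction probability at most $\delta2^{-i-1}$. Let $\lambda_t(Z)$ be the largest $\theta_i$ such that $i<t$, $Z_i=Z$ and test $i$ accepts at time $t$, or $0$ if there is none. The union bound gives item 1.

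Almost surely all tests converge correctly and, by the Borel–Cantelli lemma, only finitely many retract. So only finitely many tests with $\theta_i\ge\mu(Z_i)$ ever accept, and eventually none does. Each test with $\theta_i<\mu(Z_i)$ eventually accepts forever. This gives item 2. ∎

A learner which knows the order can tell which conjectures it is committed to. The estimates $\lambda_t$ allow an order-free learner to maintain a growing set of commitments instead.

**Theorem 6.** *For $0<\delta<1$, we have $[\mathbf{TxtGMon}I]\subseteq[\mathbf{IidMsMon}_\delta I]$.*

**Proof.** Let $h$ learn $\mathcal L$ under the first criterion, and let $\mu$ be a source for $L\in\mathcal L$. Write $D$ for the content at time $t$. We prove monotonicity on the event of Lemma 5(1). We prove convergence on the almost sure event that Lemma 5(2) holds and $T$ is a text for $L$.

*Case 1: $I=\mathbf{Bc}$.* For $\sigma\in D_\#^*$, put
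$$V_t(\sigma)=\bigcap_{\rho\in D_\#^{\le t}}W_{h(\sigma\rho)},\qquad\lambda_t(\sigma)=\prod_{i<|\sigma|}\lambda_t(\{\sigma(i)\}).$$
As $h$ is monotone, $V_t(\sigma)\cap L=W_{h(\sigma)}\cap L$. Each $\sigma\in L_\#^*$ has an extension on which $h$ is correct, so eventually $V_t(\sigma)\subseteq L$. The new learner conjectures
$$H_t=\Big\{y:\ \exists n\le t\ \sum_{\sigma\in D_\#^n,\ y\in V_t(\sigma)}\lambda_t(\sigma)>\tfrac12\Big\}.$$
If the estimates never decrease, then $H_t\cap L$ never shrinks.

Choose $n_0$ with $\Pr_\mu(W_{h(T[n])}=L)>1/2$ for all $n\ge n_0$. Finitely many sequences of length $n_0$ on which $h$ is correct have total probability above $1/2$. Their estimates converge, so eventually $L\subseteq H_t$.

Once $\lambda_t\le\mu$, no length $n\ge n_0$ contributes an element outside $L$. For each $n<n_0$, fix finitely many sequences in $L_\#^n$ of total probability above $1/2$. Eventually all of them satisfy $V_t(\sigma)\subseteq L$, and then these lengths contribute no element outside $L$ either. Hence $H_t=L$ for almost all $t$.

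*Case 2: $I=\mathbf{Ex}$.* Enumerate all finite sequences as $\sigma_0,\sigma_1,\dots$. Call $\sigma$ *refuted* at time $t$ if $\sigma\in D_\#^*$ and $h(\sigma\rho)\ne h(\sigma)$ for some $\rho\in D_\#^{\le t}$. Say that $j\le t$ *qualifies* if each $\sigma_i$ with $i<j$ is refuted or contains a number $x$ with
$$\lambda_t(\mathbb N_\#\setminus\{x\})>1-1/j.$$
In particular, $0$ qualifies. Let $m_t$ be the largest qualifying $j$.

For $\sigma\in D_\#^*$, let $\hat\sigma$ be its first unrefuted extension in $D_\#^*$ among $\sigma_0,\dots,\sigma_t$, or $\sigma$ if there is none. The new learner conjectures
$$\bigcup_{i\le m_t,\ \sigma_i\in D_\#^*}\big(W_{h(\sigma_i)}\cap W_{h(\hat\sigma_i)}\big),$$
using an index computed from the list of pairs $(h(\sigma_i),h(\hat\sigma_i))$ alone. Its trace is the union of the traces of these $h(\sigma_i)$. If the estimates never decrease, neither does $m_t$, and the run is monotone.

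Let $\sigma_a$ be the first locking sequence for $L$. Choose $J>a$ with $\mu(x)\ge1/J$ for all $x\in\mathrm{content}(\sigma_a)$. Once $\lambda_t\le\mu$, no $j\ge J$ qualifies. For fixed $x$ and $j$, the displayed condition on $\lambda_t$ is eventually equivalent to $\mu(x)<1/j$. Refutations are permanent, so the status of each $j<J$ stabilizes, and $m_t$ converges.

Each $\sigma_i$ with $i<a$ is eventually refuted or contains a number of mass zero. So $a$ eventually qualifies, and $\lim m_t\ge a$. Finally, each relevant $\hat\sigma_i$ converges to a locking sequence. The conjectured index therefore converges. In the limit all terms of the union are subsets of $L$, and the term for $a$ equals $L$. ∎

Conversely, failing with probability less than one gives no power beyond that of monotone learning from text. We encode a text as a distribution, as Angluin (1988) does, and take votes, as in Pitt (1989). Two different voting thresholds restore monotonicity.

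**Theorem 7.** *For $0\le\delta<1$, we have $[\mathbf{IidGMon}_\delta I]\subseteq[\mathbf{TxtGMon}I]$.*

**Proof.** Let $g$ learn $\mathcal L$ under the first criterion, and fix a rational $0<\epsilon\le(1-\delta)/8$. Given a text $T$ for $L\in\mathcal L$, let $\mu$ be the source which returns $T(n)$ with probability $2^{-n-1}$. We denote random data by $X$.

Let $n_s$ be least with $s2^{-n_s}\le\epsilon$. Obtain $\mu_s$ from $\mu$ by replacing $T(n)$ with $\#$ for all $n\ge n_s$. Define
$$a_s(x)=\Pr\nolimits_{\mu_s}\big(x\in W_{g(X[s])}\big),$$
$$H_s=\{x:\exists u\le s\ \ a_u(x)>1-3\epsilon\}\cap\{x:a_s(x)>3\epsilon\}.$$
An index for $H_s$ is computable from $s$ and $T[n_s]$. By (2), $a_s(x)$ is within $\epsilon$ of the corresponding probability under $\mu$.

If $x\in L$, $u\le s$ and $a_u(x)>1-3\epsilon$, then $a_s(x)>1-5\epsilon-\delta\ge3\epsilon$. So $H_s\cap L$ never shrinks. Moreover, $H_s=L$ whenever $\Pr_\mu(W_{g(X[s])}=L)\ge1-\epsilon$.

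For $\mathbf{Bc}$, conjecture $H_0,H_1,\dots$, advancing whenever enough of $T$ has been read.

For $\mathbf{Ex}$, advance from $H_s$ only after also verifying that
$$\Pr\nolimits_\mu\big(\exists u>s:\ g(X[u])\ne g(X[s])\big)>\epsilon.$$
This condition is semidecidable from $T$ and fails for large $s$. The learner thus stops at an $s$ for which it fails. Since $g$ converges correctly almost surely, $H_s=L$. ∎

Combining (1) with Theorems 2, 3, 6 and 7 gives Figure 1.

**Corollary 8.** *For $0<\delta<1$,*
$$[\mathbf{TxtPsdMon}I]=[\mathbf{IidMsMon}_0I]\subsetneq[\mathbf{IidMsMon}_\delta I]=[\mathbf{TxtGMon}I].$$

### 3.3 Fast Monotone Learning

It remains to measure the cost of a small $\delta$. Lemma 4 gives tests which start deciding at time $n$ and retract with probability $O(n^{-1/4})$. We show that no test does better, whatever the shape of its acceptance region.

The proof studies the probability of accepting forever as a function of the current count. When acceptance and rejection are both likely, this function must rise from $0$ to $1/2$ near the typical count. A gradual rise puts much mass on unsafe acceptances, while a steep rise costs martingale variance. This balance resembles the one for transition layers in Modica and Mortola (1977).

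**Lemma 9.** *There is an absolute constant $c_0>0$ with the following property. Let $\psi$ be a test, $a_t(p)=\Pr_p(\psi_t=1)$ and $n\ge1$. Suppose that $a_t(1/3)\le1/3$ and $a_t(2/3)\ge2/3$ for all $t\ge n$. If $\psi$ retracts with probability at most $\delta$ for every $p\in[1/3,2/3]$, then $\delta\ge c_0n^{-1/4}$.*

**Proof.** Adjusting $c_0$, we may assume that $\delta\le1/20$ and that $n$ exceeds a suitable absolute constant. Fix $p\in[1/3,2/3]$. Let $G_t$ be the event that $\psi_u=1$ for all $u\ge t$, and define
$$\begin{aligned}
v_t(s)&=\Pr\nolimits_p(G_t\mid S_t=s),\\
r_t(s)&=p\,v_{t+1}(s+1)+(1-p)\,v_{t+1}(s),\\
d_t(s)&=v_{t+1}(s+1)-v_{t+1}(s).
\end{aligned}$$
Let $V_t,R_t,D_t$ be their values at $S_t$. Since the test sees only counts, $V_t$ and $R_t$ are the conditional probabilities of $G_t$ and $G_{t+1}$ given the first $t$ tosses. In particular, $V_t=\psi_tR_t$.

*Step 1: Three bounds.* We claim that
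$$\mathbb E[\psi_t(1-V_t)]\le\delta,\qquad\sum_t\mathbb E[(1-\psi_t)R_t]\le1,\qquad\sum_t\mathbb E[\psi_tD_t^2]\le9\delta.\tag{6}$$
The first expectation is the probability of accepting at time $t$ and rejecting later. The second bound holds because the events $\{\psi_t=0\}\cap G_{t+1}$ are disjoint.

For the third, let $f(v)=v(1-v)$. If $\psi_t=0$, then $f(V_t)=0$. If $\psi_t=1$, the conditional expectation of $f(V_{t+1})$ given the first $t$ tosses is $f(V_t)-p(1-p)D_t^2$. Hence
$$p(1-p)\,\mathbb E[\psi_tD_t^2]=\mathbb Ef(V_t)-\mathbb Ef(V_{t+1})+\mathbb E[(1-\psi_t)f(V_{t+1})].$$
Call a maximal interval of accepting times a *phase*. Summing over $t$ gives
$$p(1-p)\sum_t\mathbb E[\psi_tD_t^2]\le\mathbb E\sum_{t\text{ starts a phase}}f(V_t).$$
For the first phase, use $f(V_t)\le1-V_t$. Its contribution is at most the probability that a first phase exists and ends, which is at most $\delta$. For later phases, use $f(V_t)\le V_t$. Their total contribution is at most the probability that a phase other than the first lasts forever, again at most $\delta$. As $p(1-p)\ge2/9$, this proves (6).

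*Step 2: The cost of an undecided time.* Call $t\ge n$ *critical* for $p$ if $a_{t+1}(p)\in[0.4,0.6]$. For such $t$, let
$$J=\{s\in\mathbb Z:|s-p(t+1)|\le\sqrt{t+1}\}.$$
Chebyshev's inequality gives $\Pr_p(S_{t+1}\notin J)\le1/4$. By Stirling's formula and our assumption on $n$, there is an absolute $b>0$ such that $\Pr_p(S_t=s)$ and $\Pr_p(S_{t+1}=s)$ are at least $b/\sqrt t$ for all $s\in J$. By (6),
$$\Pr\nolimits_p(\psi_{t+1}=1,\ V_{t+1}<1/2)\le2\delta.\tag{7}$$
Thus $V_{t+1}=0$ has probability at least $0.4$, and $V_{t+1}\ge1/2$ has probability at least $0.3$. So $J$ contains a point with $v_{t+1}=0$ and a point with $v_{t+1}\ge1/2$.

Choose two such points at minimal distance $\ell$. Every point strictly between them satisfies $0<v_{t+1}<1/2$ and is therefore accepted at time $t+1$. By (7),
$$\ell\le1+2\delta\sqrt t/b.$$
The $\ell$ increments $|d_t(s)|$ between the two points sum to at least $1/2$. So one of the following holds.

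- Those with $\psi(t,s)=0$ sum to at least $1/4$. Since $r_t(s)\ge|d_t(s)|/3$, we get $\mathbb E[(1-\psi_t)R_t]\ge b/(12\sqrt t)$.
- Those with $\psi(t,s)=1$ sum to at least $1/4$. By the Cauchy–Schwarz inequality, $\mathbb E[\psi_tD_t^2]\ge b/(16\ell\sqrt t)$.

For any $M\ge n$ and any critical $t\le M$, it follows that
$$\frac b{\sqrt t}\le12\,\mathbb E[(1-\psi_t)R_t]+16\Big(1+\frac{2\delta\sqrt M}b\Big)\mathbb E[\psi_tD_t^2].$$
Summing, and using (6) and $\delta\le1/20$, we obtain
$$b\sum_{\substack{n\le t\le M\\ t\text{ critical for }p}}\frac1{\sqrt t}\ \le\ 20+\frac{288\,\delta^2\sqrt M}b.\tag{8}$$

*Step 3: Averaging over the bias.* On $[1/3,2/3]$ we have
$$|a_{t+1}'(p)|=\frac{|\mathrm{Cov}_p(\psi_{t+1},S_{t+1})|}{p(1-p)}\le\frac12\sqrt{\frac{t+1}{p(1-p)}}\le\frac32\sqrt t .$$
The function $a_{t+1}$ passes from at most $1/3$ to at least $2/3$. Hence each $t\ge n$ is critical for a set of biases of measure at least $1/(8\sqrt t)$. Integrating (8) over $[1/3,2/3]$ yields
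$$\frac b8\ln\frac Mn\le7+\frac{96\,\delta^2\sqrt M}b .$$
For $M=\lceil\exp(64/b)\rceil\,n$, the left side is at least $8$. Thus $\delta^2\sqrt M\ge b/96$, which proves the lemma. ∎

This bound already governs the learning of two finite languages. For $i\in\{0,1\}$, let $K_i=\{0,1,i+2\}$. Call a source $\mu$ for $K_i$ *clear* if $\mu(i)\ge2/3$. Call a learner *$n$-fast* if, on every clear source and at every time $t\ge n$, its conjecture is correct with probability at least $2/3$.

**Theorem 10.** *The class $\{K_0,K_1\}$ has a $1$-fast $\mathbf{TxtGMonEx}$-learner. As $\delta\to0$, the least $n$ for which it has an $n$-fast $\mathbf{IidMsMon}_\delta I$-learner is $\Theta(\delta^{-4})$. The lower bound also holds for noncomputable learners.*

**Proof.** The Gold-style learner conjectures $\emptyset$ while it has seen only pauses. It conjectures $K_i$ once it has seen $i+2$. Until then it conjectures $K_i$, where $i$ is the first number seen. After its first nonempty conjecture it can only change to the target, so it is monotone. On a clear source for $K_i$, the first datum is $i$ with probability at least $2/3$.

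For the upper bound, take the test of Lemma 4 with $\theta=1/2$. Choose $m=O(\delta^{-2})$ with $m\ge9$ so that it retracts with probability at most $\delta$. The $\mathbf{Ms}$-learner conjectures $K_i$ if it has seen $i+2$. Otherwise it conjectures $K_i$ if the test accepts the count of $i$, which happens for at most one $i\in\{0,1\}$. In all other cases it conjectures $\{0,1\}$.

This learner converges on every text for $K_i$. It violates monotonicity only if the test for $i$ retracts. On a clear source and for $t\ge m^2$, it is correct whenever $i$ has occurred more than $7t/12$ times. By Hoeffding's inequality, this fails with probability at most $\exp(-t/72)\le1/3$. So the learner is $m^2$-fast.

For the lower bound, let $g$ be an $n$-fast $\mathbf{IidMsMon}_\delta I$-learner, computable or not. Put $\psi(t,s)=1$ exactly if $2\in W_{g(0^s1^{t-s})}$. Let $\nu_p$ give mass $p$ to $0$ and $1-p$ to $1$.

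Each $\nu_p$ is a limit of sources for $K_0$, on which withdrawing $2$ violates monotonicity. By (2), under $\nu_p$ the test retracts before any given time with probability at most $\delta$. Hence it retracts at all with probability at most $\delta$.

Furthermore, $\nu_{2/3}$ is a limit of clear sources for $K_0$, and $\nu_{1/3}$ is a limit of clear sources for $K_1$. Since $2\in K_0\setminus K_1$, (2) gives $a_t(2/3)\ge2/3$ and $a_t(1/3)\le1/3$ for all $t\ge n$. Lemma 9 now yields $n\ge(c_0/\delta)^4$. ∎

## 4 Conclusion and Future Work

The separation of Doskoč and Kötzing survives when the order of the data is pure noise. A monotone learner uses the order to recover its own past conjectures. Frequencies can take over this role with any confidence below one, but not with certainty, while content and length cannot do so with any positive confidence. Even for two finite languages, the replacement can raise the sample size from one to $\Theta(\delta^{-4})$.

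Two questions remain. Our learners are deterministic, and a random seed kept throughout the run may change the exponent in Theorem 10. Also, Theorem 6 gives no rate of convergence for general classes. It would be interesting to know when a slowdown polynomial in $1/\delta$ suffices.

## References

- D. Angluin. Identifying languages from stochastic examples. Technical Report YALEU/DCS/RR-614, Yale University, 1988.
- L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control* 28, 1975.
- V. Doskoč and T. Kötzing. Mapping monotonic restrictions in inductive inference. arXiv:2010.09464, 2020.
- M. Fulk. Prudence and other conditions on formal language learning. *Information and Computation* 85, 1990.
- K. Genin. *The Topology of Statistical Inquiry*. PhD thesis, Carnegie Mellon University, 2018.
- K. Genin and K. T. Kelly. The topology of statistical verifiability. *TARK*, 2017. arXiv:1707.09378.
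- E. M. Gold. Language identification in the limit. *Information and Control* 10, 1967.
- M. M. Høgsgaard and C. Pabbaraju. Agnostic language identification and generation. arXiv:2601.23258, 2026.
- R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. *STOC*, 2022.
- K. P. Jantke. Monotonic and non-monotonic inductive inference. *New Generation Computing* 8, 1991.
- A. Kalavasis, A. Mehrotra and G. Velegkas. On the limits of language generation: trade-offs between hallucination and mode collapse. *STOC*, 2025.
- S. Lange and T. Zeugmann. Set-driven and rearrangement-independent learning of recursive languages. *Mathematical Systems Theory* 29, 1996.
- L. Meyer. Probabilistic language learning under monotonicity constraints. *Theoretical Computer Science* 185, 1997.
- L. Modica and S. Mortola. Un esempio di Γ-convergenza. *Bollettino della Unione Matematica Italiana B* 14, 1977.
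- L. Pitt. Probabilistic inductive inference. *Journal of the ACM* 36, 1989.
- G. Schäfer-Richter. *Über Eingabeabhängigkeit und Komplexität von Inferenzstrategien*. PhD thesis, RWTH Aachen, 1984.
- R. Wiehagen. A thesis in inductive inference. *Nonmonotonic and Inductive Logic*, LNCS 543, 1991.
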